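\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\def\defeq{\stackrel{\text{\tiny def}}{=}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Convergence of Significativity Indices without Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The significativity of an agreement value is the probability that a uniformly chosen matrix scores below it. Casagrande, Fabris, Girometti, and Pagliarini defined this index over confusion matrices and over probability matrices, and proved by counting grid points that the former converges to the latter as the data set grows. This work gives a short proof of their theorem, under the same hypotheses, that estimates neither the number of matrices nor their volume. A single list of random numbers produces one matrix of each kind. Both are exactly uniform and, after normalisation, their entries differ by at most $2(n^2-1)/m$, where $n$ is the number of classes and $m$ is the size of the data set. The theorem follows at once, together with an error bound for every $m$.
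\end{abstract}

\section{Introduction}

Two classifiers that sort the same $m$ items into $n$ classes produce a confusion matrix, and an agreement measure $\sigma$, such as Cohen's $\kappa$~\cite{Cohen}, condenses this matrix into a number $c$. To tell whether $c$ is remarkable, Casagrande, Fabris, Girometti, and Pagliarini~\cite{CFGP} consider the fraction of all confusion matrices that score below it. A second index, which does not depend on $m$, is the corresponding fraction of the volume of the probability matrices. The uniform distribution over tables of a given size also underlies the earlier volume test of Diaconis and Efron~\cite{DE}.

The main theorem of~\cite{CFGP}, Theorem~4, states that the first index converges to the second, provided that $\sigma$ is unaffected by normalisation and that the probability matrices scoring below $c$ form a Riemann-measurable set. Two routes to this result are known.

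The first one counts. The proof in~\cite{CFGP} goes through three lemmas to show that the number of grid points in a Riemann-measurable set, suitably rescaled, tends to its volume. It then applies this fact to the numerator and to the denominator of the index. The counting principle is classical (e.g., see~\cite[Section~1.1]{Tao}). It expresses the convergence of Riemann sums, and it can be proved more briefly than in~\cite{CFGP}, by approximation with boxes or by dominated convergence.

The second route is probabilistic. Uniform random compositions, once normalised, converge in distribution to a uniform point of the simplex (e.g., see~\cite{Huillet}), and the portmanteau theorem~\cite[Theorem~2.1]{Billingsley} completes the proof. The convergence follows from Bayes's billiard argument~\cite{Bayes} and the law of large numbers. It is also a special case of the limit theorem for P\'olya urns. For these, Janson~\cite{Janson} obtained couplings at distance $O(1/m)$ by calculating with the exact distributions; this is the earlier result closest to ours.

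This work replaces both the asymptotic count and the limit theorem by one finite construction. We insert bars, one at a time, into a row of $m$ stars, and we cut the unit interval at the same relative positions. The row yields a uniform confusion matrix, the interval yields a uniform probability matrix, and a one-line inequality shows that the two are close. No grid cells, inner and outer approximations, or normalising constants appear.

The ingredients are standard: stars and bars~\cite[Section~II.5]{Feller}, shuffling by successive insertions, uniform spacings~\cite[Chapter~V]{Devroye}, and the use of a coupling to compare probabilities. Letting the same cuts serve both a discrete and a continuous model is the idea of Bayes's argument. Our contribution is to combine them so that the error is bounded deterministically, a combination we have not met elsewhere. The resulting proof is much shorter than that in~\cite{CFGP}. We claim no saving in length over the tersest textbook form of the counting argument. The simplification with respect to that argument is that its asymptotic step disappears: both indices are represented exactly, and the theorem is read off an inequality that holds for each $m$.

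Section~\ref{sec:notions} fixes the notation, Section~\ref{sec:sampling} presents the construction, and Section~\ref{sec:relation} deduces the theorem. Section~\ref{sec:conclusion} closes with some remarks.

\section{Basic Notions and Notation}\label{sec:notions}

Fix $n\geq 2$ and let $d\defeq n^2-1$. (For $n=1$, there is one matrix of each kind and nothing to prove.) We read an $n\times n$ matrix row by row as a vector with $d+1$ entries, whose sum is written $\sum M$. The sets of \emph{confusion matrices} over $m\geq 1$ tests and of \emph{probability matrices} are
\[
\mathcal{M}_{n,m}\defeq\Big\{M\in\mathbb{N}^{d+1}\,\Big|\,\sum M=m\Big\},
\qquad
\mathcal{P}_n\defeq\Big\{M\in\mathbb{R}_{\geq0}^{d+1}\,\Big|\,\sum M=1\Big\},
\]
where $0\in\mathbb{N}$. An \emph{agreement measure} $\sigma$ is a real-valued function on these matrices.

Norms and distances refer to the maximum norm, and $\dist(x,\emptyset)=+\infty$. As in~\cite{CFGP}, subsets of $\mathcal{P}_n$ are measured in dimension $d$. That is, the volume $V(S)$ and the boundary $\partial S$ are taken in the hyperplane $\sum M=1$, with the first $d$ entries as coordinates.

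A set $S\subseteq\mathcal{P}_n$ is \emph{Riemann-measurable} if its indicator function is Riemann-integrable. We use only the consequence $V(\partial S)=0$, which also makes $S$ Lebesgue-measurable. To see it, partition a box around $S$ into smaller boxes. Apart from their faces, $\partial S$ lies in the boxes on which the indicator is not constant. Their total volume is the difference between the upper and the lower sum, so it can be made arbitrarily small.

For $c\in\mathbb{R}$, let $\mathcal{S}_{\sigma,n}(c)\defeq\{M\in\mathcal{P}_n\,|\,\sigma(M)<c\}$. The \emph{$\sigma$-significativities of $c$} in $\mathcal{M}_{n,m}$ and in $\mathcal{P}_n$ are, respectively,
\[
\varrho_{\sigma,n,m}(c)\defeq\frac{|\{M\in\mathcal{M}_{n,m}\,|\,\sigma(M)<c\}|}{|\mathcal{M}_{n,m}|},
\qquad
\rho_{\sigma,n}(c)\defeq\frac{V(\mathcal{S}_{\sigma,n}(c))}{V(\mathcal{P}_n)}.
\]

\section{Coupling Confusion and Probability Matrices}\label{sec:sampling}

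The entries of $t\in[0,1]^d$, sorted as $t_{(1)}\leq\dots\leq t_{(d)}$, cut the unit interval into $d+1$ pieces. Their lengths form the probability matrix
\[
G(t)\defeq\langle t_{(1)},\ t_{(2)}-t_{(1)},\ \ldots,\ t_{(d)}-t_{(d-1)},\ 1-t_{(d)}\rangle.
\]

Choose $u$ uniformly in $[0,1)^d$ and write $m$ stars in a row. For $i=1,\ldots,d$ in turn,
\begin{center}
\emph{insert bar number $i$ after the first $\lfloor(m+i)u_i\rfloor$ symbols of the row,}
\end{center}
where both the stars and the earlier bars count as symbols. Let $s_i$ be the number of stars to the left of bar $i$, and set
\[
X\defeq G(u),\qquad Z\defeq m\,G(s/m).
\]
Thus, $Z$ lists the sizes of the $d+1$ possibly empty blocks into which the bars divide the stars.

\begin{example}
Let $n=2$, $m=10$, and $u=\langle0.62,\,0.37,\,0.60\rangle$. The three bars are inserted after $6$, $4$, and $7$ symbols, and the final row is
\[
{\star}{\star}{\star}{\star}\;|_2\;{\star}{\star}\;|_3\;|_1\;{\star}{\star}{\star}{\star}.
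\]
Hence,
\[
Z=\begin{pmatrix}4&2\\0&4\end{pmatrix}
\qquad\text{and}\qquad
X=\begin{pmatrix}0.37&0.23\\0.02&0.38\end{pmatrix}.
\]
\end{example}

\begin{lemma}\label{lemma:coupling}
$X$ is uniform in $\mathcal{P}_n$, $Z$ is uniform in $\mathcal{M}_{n,m}$, and $\|Z/m-X\|\leq 2d/m$.
\end{lemma}

\begin{proof}
Almost surely, the $u_i$ are positive and distinct. Once their order is fixed, $G$ is an affine bijection onto the interior of $\mathcal{P}_n$, so it preserves ratios of volumes. Hence, $X$ is uniform.

Bar $i$ picks one of the $m+i$ available places uniformly and independently of the earlier bars. Every row of $m$ stars and $d$ numbered bars comes from exactly one sequence of picks, as one sees by removing the bars in reverse order. These rows are therefore equally likely, and each confusion matrix corresponds to $d!$ of them. Hence, $Z$ is uniform.

When bar $i$ is inserted, at most $i-1$ of the symbols before it are bars. Thus,
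\[
(m+i)u_i-i\;<\;s_i\;\leq\;(m+i)u_i,
\]
and $|s_i/m-u_i|\leq d/m$. Moving every cut by at most $d/m$ moves every sorted cut by at most $d/m$, and so changes every length by at most $2d/m$.
\end{proof}

\section{Significativity Relation}\label{sec:relation}

We can now compare the two indices. The limit in the next statement is~\cite[Theorem~4]{CFGP}.

\begin{theorem}\label{theo:main}
Suppose that $S=\mathcal{S}_{\sigma,n}(c)$ is Riemann-measurable and that $\sigma(M)=\sigma(M/m)$ for all $m\geq1$ and $M\in\mathcal{M}_{n,m}$. Then, for $X$ uniform in $\mathcal{P}_n$ and every $m\geq1$,
\begin{equation}\label{eq:bound}
|\varrho_{\sigma,n,m}(c)-\rho_{\sigma,n}(c)|\;\leq\;\Pr\left[\dist(X,\partial S)\leq\frac{2d}{m}\right],
\end{equation}
and
\[
\lim_{m\to+\infty}\varrho_{\sigma,n,m}(c)=\rho_{\sigma,n}(c).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:coupling} and the hypothesis on $\sigma$,
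\[
\varrho_{\sigma,n,m}(c)=\Pr[Z/m\in S]
\qquad\text{and}\qquad
\rho_{\sigma,n}(c)=\Pr[X\in S].
\]
If exactly one of $Z/m$ and $X$ lies in $S$, then the segment joining them meets $\partial S$. This segment has length at most $2d/m$, which proves Eq.~\ref{eq:bound}. Since $\partial S$ is closed, the events on the right-hand side decrease, as $m$ grows, to the event $X\in\partial S$, which has probability $0$.
\end{proof}

The o-minimal form of the result, \cite[Corollary~6]{CFGP}, follows as it does in that paper.

\begin{corollary}
The conclusions of Theorem~\ref{theo:main} hold if Riemann-measurability is replaced by definability of $\mathcal{S}_{\sigma,n}(c)$ in an o-minimal theory over $\mathbb{R}$.
\end{corollary}

\begin{proof}
The projection of $S=\mathcal{S}_{\sigma,n}(c)$ on its first $d$ coordinates is bounded and definable. The boundary of a bounded definable subset of $\mathbb{R}^d$ has dimension less than $d$~\cite[Ch.~4, Corollary~1.10]{Dries} and, hence, measure $0$ (see also~\cite[Lemma~5.3]{BW}). Thus, $V(\partial S)=0$, which is all that the proof of Theorem~\ref{theo:main} requires of $S$.
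\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two significativity indices are the probabilities that two nearby random matrices fall in the same set. They can therefore differ only by the relative volume of a thin layer around the boundary of that set, and Riemann-measurability says that this volume vanishes with the thickness of the layer.

The proof of Eq.~\ref{eq:bound} needs only Lebesgue-measurability, and its right-hand side does not involve confusion matrices. Estimating it for a specific measure, such as Cohen's $\kappa$, would give a data set size beyond which $\rho_{\sigma,n}(c)$ can replace $\varrho_{\sigma,n,m}(c)$ within a prescribed tolerance.

\end{document}
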